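\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\lo}{\preceq^{\ell}}
\newcommand{\slo}{\prec^{\ell}}
\newcommand{\tK}{\widetilde K}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}

\begin{document}

\title{Finite Set Optimization Problems of Bounded Cardinality as Vector Problems: Logarithmic Dimension for Two Criteria, Polynomial Dimension for Three Criteria and Three Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies whether a set optimization problem can be replaced by a vector optimization problem when the ordering cone of the latter may be chosen freely. The set problem has $N$ feasible points, and its values are subsets of $\R^m$ with at most $p$ elements, where $m,p\ge2$. The two problems must have the same weakly minimal solutions on every subset of the feasible set. With the componentwise order, $\lfloor N/2\rfloor$ objectives are needed in the worst case. We prove that for $m=2$ a suitable cone in dimension $4p\lceil\log_2(pN)\rceil+3$ always suffices, and that no dimension independent of $N$ does. For $m\ge3$ and $p\ge3$, in contrast, the worst-case dimension is at least $N^{1/10}/23$. This holds for every ordering cone of the set problem, finitely generated or not. The lower bounds assume no continuity, scaling or margin for the new objective. For the componentwise order on bounded sets, the same separation is obtained for vectorization up to a tolerance.
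\end{abstract}

\section{Introduction}

In set optimization, a decision is evaluated by a whole set of outcomes, and decisions are compared through a pre-order on sets \cite{KTZ}. Let $K\subset\R^m$ be an \emph{ordering cone}, that is, a closed, convex, pointed and solid cone. The lower set pre-order and its strict version are
\[
U\lo V\iff V\subseteq U+K,\qquad U\slo V\iff V\subseteq U+\Int(K).
\]
We consider the problem
\begin{equation}\label{SOP}
(\mathcal{SOP}_\ell)\qquad \lo\text{-}\min_{x\in X}F(x),\qquad F(x):=\{f^1(x),\dots,f^p(x)\}\subset\R^m,
\end{equation}
with $m$ criteria and $p$ selections. It describes optimistic solutions of vector problems with finitely many scenarios \cite{BQT}. A point $\bar x$ is weakly minimal if no $x\in X$ satisfies $F(x)\slo F(\bar x)$.

Bouza et al.\ \cite{BQT} gave a steepest descent method for \eqref{SOP}. It rests on a local description of weak minimality by a family of vector problems. Conjugate gradient methods were developed by Ghosh et al.\ \cite{GRPY}, and a Hager--Zhang method by Raushan et al.\ \cite{RGP}. The last two works extend multiobjective optimization in two directions at once. The values are finite sets, and the ordering cone is arbitrary, with an analysis that does not involve the number of its generators. Vector optimization is recovered for $p=1$. This suggests a converse question: \emph{once arbitrary cones are admitted, can the set-valued objective be absorbed into the cone, and in what dimension?}

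Reductions of set problems to vector problems are known as vectorizations. Those of Jahn \cite{Jahn} lead to infinitely many objectives; see also \cite{Karaman} for nonconvex values. Eichfelder and Gerlach \cite{EG} identified special classes of reducible problems. Eichfelder et al.\ \cite{EQR} obtained finite-dimensional problems by adding variables $y^i$ with constraints $y^i\in F(x)$. Their scheme is exact for weak minimality when the values are finite, but it keeps the set-valued map in the constraints. Here we allow no new variables and require the equivalence to survive any restriction of the feasible set. For the componentwise order, this leads to the classical dimension of partial orders \cite{DM,Hir}. We know of no published bounds for \eqref{SOP} that exploit the freedom in the cone.

Let $\delta_{K,p}(N)$ be the dimension needed in the worst case for $N$ feasible points (Definition \ref{def:vec}). For $m,p\ge2$ and $N\ge4$, the componentwise order needs exactly $\lfloor N/2\rfloor$ objectives. With a free cone, we prove the following.
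\begin{itemize}
\item If $m=2$, then $\delta_{K,p}(N)\le4p\lceil\log_2(pN)\rceil+3$. A logarithmic bound also holds for $p=2$ and any fixed finitely generated $K$ (Corollary \ref{cor:log}).
\item For every $K$ and all $m,p\ge2$, $\delta_{K,p}(N)\to\infty$ as $N\to\infty$ (Theorem \ref{th:unb}).
\item For every $K$ and all $m,p\ge3$, $\delta_{K,p}(N)\ge N^{1/10}/23$ (Theorem \ref{th:poly}).
\end{itemize}
Thus, for fixed $p\ge3$, the choice of the cone reduces the dimension exponentially for two criteria, and at most polynomially for three or more. These are results on representability. The logarithmic construction uses very large numbers, and we do not claim that it gives a faster algorithm.

The proofs use several known devices. The upper bound combines binary search and polynomial interpolation with rapidly decreasing weights, as in the usual conversion of a decision list into a threshold function. Unboundedness is proved with the method of indiscernibles \cite{EM}. The polynomial bound uses the principle that a nearly diagonal matrix has large rank; see \cite{Alon}.

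The paper is organized as follows. Section \ref{sec:pre} fixes the terminology. Sections \ref{sec:two} and \ref{sec:three} treat two and three criteria, respectively. Section \ref{sec:cons} deals with infinite feasible sets and the upper set relation, and Section \ref{sec:end} concludes.

\section{Preliminaries and terminologies}\label{sec:pre}

We write $[k]:=\{1,\dots,k\}$, $y\preceq_Kz$ for $z-y\in K$, and $y\prec_Kz$ for $z-y\in\Int(K)$. All values of set-valued maps are finite and nonempty. A set $U$ \emph{covers} a point $v$ if $v\in U+K$. Two sets are \emph{equivalent} if $U\lo V\lo U$.

Fix $e\in\Int(K)$. As in \cite{RGP}, let $C:=\{w\in K^*\mid w^\top e=1\}$ be the compact generator of the dual cone, and let $\phi(y):=\max_{w\in C}w^\top y$. Put
\[
G(U,V):=\max_{v\in V}\min_{u\in U}\phi(u-v).
\]
Then $U\lo V$ means $G(U,V)\le0$, and $U\slo V$ means $G(U,V)<0$. Moreover, $G(U+se,V+te)=G(U,V)+s-t$, and $G(U,V)=0$ for equivalent sets.

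\begin{definition}\label{def:vec}
A \emph{vectorization} of $F$ of dimension $d\ge1$ consists of a map $\Phi:X\to\R^d$ and an ordering cone $\tK\subset\R^d$ such that $F$ and $\Phi$ have the same weakly minimal solutions on every nonempty subset of $X$. We denote by $\delta_{K,p}(N)$ the maximum, over all problems \eqref{SOP} with $|X|\le N$, of the least dimension of a vectorization.
\end{definition}

By looking at subsets with two elements, we see that the requirement is equivalent to
\[
F(x)\slo F(y)\iff\Phi(x)\prec_{\tK}\Phi(y)\qquad\text{for all }x,y\in X.
\]
For finite $X\subset\R^n$, the selections can be interpolated by polynomials. Assuming them smooth, as in \cite{BQT,RGP}, therefore does not change $\delta_{K,p}$.

\begin{definition}
An \emph{embedding} of a finite family $\G$ of sets consists of a map $\Phi:\G\to\R^d$ and an ordering cone $\tK$ such that $U\lo V\iff\Phi(U)\preceq_{\tK}\Phi(V)$. The least possible $d\ge1$ is denoted by $\dim\G$.
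\end{definition}

\begin{lemma}\label{lem:transfer}
Let $D$ be the maximum of $\dim\G$ over all families of at most $N$ sets with at most $p$ points each. Then $\delta_{K,p}(N)\le D\le\max\{2,\delta_{K,p}(N)\}$.
\end{lemma}

\begin{proof}
For a family $\G$, let $h(U)$ be the number of $W\in\G$ with $W\lo U$. If $U\lo V$, then $h(U)\le h(V)$, with equality only for equivalent sets. Put $U^\pm:=U\pm\eta h(U)e$. For small $\eta>0$, the properties of $G$ give
\begin{align*}
U^-\lo V^-&\iff U\slo V\text{, or $U$ and $V$ are equivalent},\\
U^+\slo V^+&\iff U\lo V\text{, and $U$ and $V$ are not equivalent}.
\end{align*}

Given $F$, let $\G$ be its family of values and let $(\Phi_0,\tK)$ embed the sets $U^-$. For $\tilde e\in\Int(\tK)$ of small norm, $\Phi(x):=\Phi_0(F(x)^-)+h(F(x))\tilde e$ is a vectorization with the same cone. This proves the first inequality.

Given $\G$, we may assume that no two members are equivalent. Take a vectorization $(\Phi,\tK)$ of the map $U\mapsto U^+$. If it has dimension one, duplicate its coordinate. Choose an ordering cone $K'\subset\Int(\tK)\cup\{0\}$ whose interior contains all the differences $\Phi(V)-\Phi(U)$ that lie in $\Int(\tK)$. Every other difference is zero or lies outside $K'$. Now add to the values of $\Phi$ small, pairwise distinct multiples of a vector outside $K'\cup(-K')$. This gives an embedding with the cone $K'$.
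\end{proof}

A function $\psi:\G\to\R$ is \emph{monotone} if $U\lo V$ implies $\psi(U)\le\psi(V)$.

\begin{lemma}\label{lem:span}
Let $\Psi$ be a finite nonempty set of monotone functions on $\G$. Suppose that whenever $U\not\lo V$, some $\psi\in\Psi$ has $\psi(U)>\psi(V)$. Then $\dim\G\le\dim\operatorname{span}(\Psi)+1$.
\end{lemma}

\begin{proof}
Add constants to make all members of $\Psi$ positive, and let $E$ be their span. Let $\Phi(U)\in E^*$ be evaluation at $U$, and put $\tK:=\{y\in E^*\mid y(\psi)\ge0\ \forall\psi\in\Psi\}$. This cone is pointed because $\Psi$ spans $E$, and each $\Phi(U)$ lies in its interior. The hypothesis says that $(\Phi,\tK)$ is an embedding.
\end{proof}

Conversely, fix an embedding of dimension $d$. A \emph{test function} is a function $\psi=w^\top\Phi-c$ with $w\in\tK^*$ and $c\in\R$. Test functions are monotone. A matrix with entries $\psi_i(U_j)$ has rank at most $d+1$, and a matrix with entries $\psi_i(U_j)-\psi_i(V_j)$ has rank at most $d$. By separation, if $T\not\lo V$, then some test function satisfies $\psi(V)<0<\psi(T)$.

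\begin{lemma}\label{lem:sign}
Let $K=\R^k_+$, and let $\G$ be an embedded family of subsets of $\mathbb Z^k_+$. Let $v\in\mathbb Z^k_+$, and suppose that $\G$ contains $\{v\}$ and $T_v:=\{(v_l+1)e_l\mid l\in[k]\}$, where the $e_l$ are the unit vectors. Then there is a test function $\psi_v$ that is negative on the members of $\G$ covering $v$ and positive on all others.
\end{lemma}

\begin{proof}
Since $T_v$ does not cover $v$, we can choose $\psi_v$ with $\psi_v(\{v\})<0<\psi_v(T_v)$. If $U$ covers $v$, then $U\lo\{v\}$. Otherwise each $u\in U$ has $u_l\ge v_l+1$ for some $l$, so $T_v\lo U$.
\end{proof}

If $E$ is a subspace containing $e$, then $K\cap E$ is an ordering cone in $E$ and induces the same relations on subsets of $E$. Every planar ordering cone is linearly isomorphic to $\R^2_+$. Hence lower bounds for $\R^2_+$ hold for every $K$ with $m\ge2$. The next proposition is the classical benchmark.

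\begin{proposition}\label{prop:orth}
Let $m,p\ge2$ and $N\ge4$. Every problem with $|X|\le N$ has a vectorization with $\tK=\R^d_+$ and $d\le\lfloor N/2\rfloor$. For some such problem, the cone $\tK^*$ of every vectorization needs at least $\lfloor N/2\rfloor$ generators.
\end{proposition}

\begin{proof}
By Hiraguchi's theorem \cite{Hir}, a partial order on at most $N$ elements, $N\ge4$, is an intersection of at most $N/2$ linear orders. The first part of the proof of Lemma \ref{lem:transfer} then gives the first assertion.

For the second, we realize the standard example of \cite{DM}. Let $k:=\lfloor N/2\rfloor$ and $v^i:=(2i,2k+2-2i)$ for $i\in[k]$. The sets $U_i:=T_{v^i}$ and $V_i:=\{v^i\}$ satisfy $U_i\slo V_j$ exactly when $i\ne j$. For each $i$, some generator $w$ has $w^\top\Phi(U_i)\ge w^\top\Phi(V_i)$. If the same $w$ served for $i\ne j$, then
\[
w^\top\Phi(U_i)\ge w^\top\Phi(V_i)>w^\top\Phi(U_j)\ge w^\top\Phi(V_j)>w^\top\Phi(U_i),
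\]
which is impossible.
\end{proof}

In particular, $\delta_{K,p}(N)\ge2$ under these assumptions. Lemma \ref{lem:transfer} thus gives $\delta_{K,p}(N)=D$, and we may work with embeddings from now on.

\section{Vectorization for two criteria}\label{sec:two}

We first construct an embedding of logarithmic dimension. Whether a set $U$ covers a point $(s,t)$ can be decided by binary search on $t$. For a fixed $U$, only $2p$ intervals at each depth are ever reached before the search stops. Interpolation on these intervals gives functions from a space of small dimension. Their values on the other intervals are uncontrolled, but they are outweighed by the level at which the search stopped.

\begin{theorem}\label{th:log}
Let $K=\R^2_+$ and $q=2^L$. The family $\G$ of all nonempty subsets of $\{0,\dots,q-1\}^2$ with at most $p$ points satisfies $\dim\G\le4pL+3$.
\end{theorem}

\begin{proof}
For $U\in\G$ and $t\in\{0,\dots,q-1\}$, let
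\[
g_U(t):=\min\big(\{u_1\mid u\in U,\ u_2\le t\}\cup\{q\}\big).
\]
The function $g_U$ is nonincreasing and has at most $p$ jumps. The set $U$ covers a grid point $(s,t)$ if and only if $s\ge g_U(t)$. Also, $U\lo V$ if and only if $g_U\le g_V$. Put $h(U):=1+\sum_tg_U(t)$ and $H:=q^2+2$. Then $1\le h\le H-1$, and $h(V)\ge h(U)+1$ whenever $U\lo V$ and $g_U\ne g_V$.

For $j=0,\dots,L$, split $\{0,\dots,q-1\}$ into $2^j$ intervals of equal length, called the intervals of level $j$. For a grid point $v=(s,t)$, let $[t_j^-,t_j^+]$ be the one that contains $t$. Define the odd integers
\[
x_j(U):=2\big(g_U(t_j^+)-s\big)-1,\qquad y_j(U):=2\big(s-g_U(t_j^-)\big)+1.
\]
If $x_j(U)>0$, then $U$ does not cover $v$. If $y_j(U)>0$, then $U$ covers $v$. In either case we say that level $j$ \emph{decides} $U$. Level $L$ always decides $U$. Let $\tau_v(U)$ be the first level that does. With numbers $\lambda_j>1$ to be chosen, put
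\[
E_j(v,U):=h(U)\,\lambda_j^{x_j(U)}-\big(H-h(U)\big)\,\lambda_j^{y_j(U)}.
\]
If $U\lo V$ and $g_U\ne g_V$, then $x_j(U)\le x_j(V)$ and $y_j(U)\ge y_j(V)$. Therefore
\begin{equation}\label{eq:incr}
E_j(v,V)-E_j(v,U)\ge\lambda_j^{x_j(V)}+\lambda_j^{y_j(U)}>0.
\end{equation}
This difference is at least $\lambda_j$ if level $j$ decides $U$ or $V$.

Next, we replace $E_j$ by a function of small rank. For $j\ge1$, let $\mathcal J_j(U)$ be the set of intervals of level $j$ such that $g_U$ is not constant on the enclosing interval of level $j-1$. It has at most $2p$ members. Let $\mathcal J_0(U)$ consist of the single interval of level $0$. Let $P_{j,U}$ and $Q_{j,U}$ be the polynomials of least degree such that
\[
P_{j,U}(a)=h(U)\lambda_j^{2g_U(b)},\qquad Q_{j,U}(a)=\big(H-h(U)\big)\lambda_j^{-2g_U(a)}
\]
for all $[a,b]\in\mathcal J_j(U)$; both are zero if $\mathcal J_j(U)$ is empty. Define
\[
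\widetilde E_j(v,U):=\lambda_j^{-2s-1}P_{j,U}(t_j^-)-\lambda_j^{2s+1}Q_{j,U}(t_j^-),\qquad
\psi_v(U):=\sum_{j=0}^L\widetilde E_j(v,U).
\]
Each $\psi_v$ is a linear combination of the coefficients of these polynomials, regarded as functions of $U$. Hence the $\psi_v$ span a space of dimension at most $4pL+2$.

If level $j-1$ does not decide $U$, then $g_U(t_{j-1}^+)\le s<g_U(t_{j-1}^-)$, and so $[t_j^-,t_j^+]\in\mathcal J_j(U)$. Thus
\begin{equation}\label{eq:exact}
\widetilde E_j(v,U)=E_j(v,U)\qquad\text{for all }j\le\tau_v(U).
\end{equation}
The number $R_j:=\sum_{i>j}\max_{v,U}|\widetilde E_i(v,U)|$ depends only on $\lambda_{j+1},\dots,\lambda_L$. We choose $\lambda_L,\dots,\lambda_0$, in this order, so that
\[
\lambda_j>2R_j+2(L+1)H.
\]

We show that $\psi_v$ is monotone. It depends on $U$ only through $g_U$, so let $U\lo V$ with $g_U\ne g_V$. Put $j:=\min\{\tau_v(U),\tau_v(V)\}$. By \eqref{eq:incr} and \eqref{eq:exact}, the levels up to $j$ contribute at least $\lambda_j$ to $\psi_v(V)-\psi_v(U)$. The remaining levels contribute at least $-2R_j$. Hence $\psi_v(V)>\psi_v(U)$.

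Finally, we determine the sign of $\psi_v(U)$. Let $j:=\tau_v(U)$. Among the $2(j+1)$ terms of $E_0,\dots,E_j$, exactly one has a positive exponent, and its modulus is at least $\lambda_j$. Each of the others has modulus at most $H$, and the later levels contribute at most $R_j$ in modulus. So $\psi_v(U)<0$ if $U$ covers $v$, and $\psi_v(U)>0$ otherwise.

If $U\not\lo V$, then $U$ fails to cover some $v\in V$, and $\psi_v(U)>0>\psi_v(V)$. Lemma \ref{lem:span} completes the proof.
\end{proof}

\begin{corollary}\label{cor:log}
If $m=2$, then $\delta_{K,p}(N)\le4p\lceil\log_2(pN)\rceil+3$. If $m\ge2$ and $K^*$ is generated by $r$ vectors, then $\delta_{K,2}(N)\le\binom r2\big(8\lceil\log_2(2N)\rceil+3\big)$.
\end{corollary}

\begin{proof}
For $m=2$ we may take $K=\R^2_+$. Each coordinate takes at most $pN$ values. Replace these values by their ranks and apply Theorem \ref{th:log}.

Let $w_1,\dots,w_r$ generate $K^*$. A set $\{a,b\}$ fails to cover $v$ exactly when $w_k^\top v<w_k^\top a$ and $w_l^\top v<w_l^\top b$ for some $k,l$. Hence, for sets with at most two points, $U\lo V$ holds if and only if it holds in $\R^2_+$ after each map $y\mapsto(w_k^\top y,w_l^\top y)$, $k<l$. Take the product of the corresponding embeddings.
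\end{proof}

\begin{remark}
For $N\ge3p$, the first bound is optimal up to the logarithm. Alon et al.\ \cite{AFR} proved that there is $c>0$ such that, for each $k$, some $k\times k$ pattern of strict signs is attained only by real matrices of rank at least $ck$. Take $k=p\ge2$ and $v^i:=(i,p-i)$. Let $S_j$ consist of the $v^i$ for which entry $(i,j)$ is negative, or of the point $(p+1,p+1)$ if there is none. By Lemma \ref{lem:sign}, the family of the sets $\{v^i\}$, $T_{v^i}$ and $S_j$ has dimension at least $cp-1$.
\end{remark}

The next theorem shows that the logarithm cannot be replaced by a constant. We use the product Ramsey theorem \cite{GRS}: given $k,k',c,l$, if $q$ is large and the pairs consisting of a $k$-subset and a $k'$-subset of a $q$-element set are coloured with $c$ colours, then there are $l$-element sets $S,S'$ such that all pairs taken from $S$ and $S'$, respectively, have the same colour.

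\begin{theorem}\label{th:unb}
Let $m,p\ge2$. For every ordering cone $K$, $\delta_{K,p}(N)\to\infty$ as $N\to\infty$.
\end{theorem}

\begin{proof}
It suffices to treat $K=\R^2_+$ and $p=2$. Suppose that, for every $q$, the subsets of $\{0,\dots,q\}^2$ with one or two points have an embedding of dimension at most $d$. Below, $U$ denotes a pair $\{a,b\}$ with $a_1<b_1$ and $b_2<a_2$.

\emph{Step 1: a homogeneous limit.} There are an ordered field $\mathbb F$ and elements $\psi(v,U)\in\mathbb F$, for all $v$ and $U$ with rational coordinates, such that:
\begin{enumerate}[(a)]
\item $\psi(v,\cdot)$ is monotone, negative if $U$ covers $v$, and positive otherwise;
\item all minors of order $d+2$ of the matrix $(\psi(v,U))$ vanish;
\item the sign of an integer polynomial in finitely many entries does not change when one strictly increasing map is applied to all first coordinates and another to all second coordinates.
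\end{enumerate}
Indeed, any finitely many of these requirements involve finitely many coordinates and polynomials. Lemma \ref{lem:sign} gives real arrays satisfying (a) and (b) on arbitrarily large grids. Applying the product Ramsey theorem to the sign of each polynomial in turn gives a large subgrid on which the required instances of (c) hold. The compactness theorem of first-order logic now yields $\mathbb F$ and $\psi$.

Each $x\in\mathbb F$ has a standard part in $[-\infty,\infty]$, determined by comparison with the rationals. By (c), the standard part of a quotient of products of entries depends only on the relative order of the coordinates involved. Let $\nu(x)$ be the class of $x\ne0$ modulo the elements with finite nonzero standard part. These classes form an ordered abelian group, written additively. Thus $\nu(xy)=\nu(x)+\nu(y)$, the class $\nu(x)$ is nondecreasing in $|x|$, and $\nu(x)>0$ exactly when $x$ is infinite.

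We use three cells of pairs $(v,U)$:
\begin{align*}
\mathsf M&:\quad a_1<v_1<b_1,\quad b_2<v_2<a_2,\\
\mathsf A&:\quad a_1<v_1<b_1,\quad b_2<a_2<v_2,\\
\mathsf B&:\quad a_1<b_1<v_1,\quad b_2<v_2<a_2.
\end{align*}
The array is positive on $\mathsf M$ and negative on $\mathsf A$ and $\mathsf B$. Exchanging the axes exchanges $\mathsf A$ with $\mathsf B$, and $a_2$ with $b_1$.

\emph{Step 2: inside a cell.} Let one coordinate $i$ of $v$ and one coordinate $j$ of $U$ run through rational intervals, with $(v,U)$ staying in one cell. Write $Z(i,j)$ for the entries, and put
\begin{equation}\label{eq:cross}
\rho:=\frac{Z(i,j)\,Z(i',j')}{Z(i,j')\,Z(i',j)}.
\end{equation}
For all $i<i'$ and $j<j'$, this ratio has the same standard part $c\in[0,\infty]$. Inserting a third row between $i$ and $i'$ gives $c=c^2$. If $c=\infty$, the diagonal term of a minor of order $d+2$ is infinitely larger in modulus than every other term, contrary to (b). If $c=0$, the same holds for the antidiagonal term. Hence $c=1$ and $\nu(\rho)=0$.

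From now on, $v$ and $U$ have coordinates in $(0,1)$. Put
\[
U_{\mathsf M}:=\{(0,1),(1,0)\},\quad U_{\mathsf A}:=\{(0,0),(1,-1)\},\quad U_{\mathsf B}:=\{(-1,1),(0,0)\}.
\]
For a given $U$ and a cell $\tau$, the points $v$ with $(v,U)\in\tau$ form a nonempty box. We can move $U$ to $U_\tau$ one coordinate at a time, staying in $\tau$ for all $v$ in this box. (For $\mathsf A$ move $b_2$ before $a_2$, and for $\mathsf B$ move $a_1$ before $b_1$.) Adding the identities $\nu(\rho)=0$ along these moves, we obtain
\begin{equation}\label{eq:add}
\nu(\psi(v,U))=\alpha_\tau(v)+h_\tau(U)\qquad\text{for }(v,U)\in\tau,
\end{equation}
where $\alpha_\tau(v):=\nu(\psi(v,U_\tau))$ and $h_\tau(U)$ does not depend on $v$. Put $S_{\mathsf A}:=h_{\mathsf M}-h_{\mathsf A}$, $S_{\mathsf B}:=h_{\mathsf M}-h_{\mathsf B}$ and $\gamma:=\alpha_{\mathsf A}-\alpha_{\mathsf M}$.

\emph{Step 3: between two cells.} We claim that
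\begin{equation}\label{eq:wall}
S_{\mathsf A}(U)>\gamma(v)\ \text{ on }\mathsf M,\qquad S_{\mathsf A}(U)<\gamma(v)\ \text{ on }\mathsf A.
\end{equation}
Fix $a_1<v_1<b_1$ and $b_2$, and let $Z(i,j)$ be the entry with $v_2=i$ and $a_2=j$, where $i,j\in(b_2,1)$. Given $i<j$, choose $j'<i$ and $i'>j$. The ratio \eqref{eq:cross} is negative, and \eqref{eq:add} gives $\nu(\rho)=S_{\mathsf A}(U)-\gamma(v)$.

Suppose that $\nu(\rho)\le0$. Then all ratios of this kind have the same finite standard part $-c\le0$. Choose $j'<i_1<j_1<\dots<i_k<j_k<i'$ with $k=d+3$. The ratios \eqref{eq:cross} with $(i,j)=(i_r,j_s)$ form a rescaled submatrix of $Z$, so their minors of order $d+2$ vanish. Their standard parts are $-c$ for $s\ge r$, and $1$ for $s<r$ by Step 2. Subtracting consecutive rows shows that this real matrix has rank at least $d+2$, a contradiction. This proves the first inequality. For the second, take $i'<j<i<j'$. Then $\rho<0$ and $\nu(\rho)=\gamma(v)-S_{\mathsf A}(U)$, and the same argument applies.

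It follows that, for any two pairs $U=\{a,b\}$ and $U'=\{a',b'\}$,
\begin{equation}\label{eq:dom}
a_2<a_2'\ \Rightarrow\ S_{\mathsf A}(U)<S_{\mathsf A}(U'),\qquad
b_1<b_1'\ \Rightarrow\ S_{\mathsf B}(U)<S_{\mathsf B}(U').
\end{equation}
Indeed, if the intervals $(a_1,b_1)$ and $(a_1',b_1')$ meet, then some $v$ has $(v,U)\in\mathsf A$ and $(v,U')\in\mathsf M$, and \eqref{eq:wall} applies. Otherwise, pass through a third pair whose interval meets both and which has $a_2<a_2''<a_2'$. The second implication is symmetric.

\emph{Step 4: the contradiction.} For each $s\in(0,1)\cap\mathbb Q$, let $g_{\mathsf A}(s)$ be the value of $S_{\mathsf A}$ at some fixed pair with $a_2=s$. Define $g_{\mathsf B}(t)$ likewise, with $b_1=t$. We show that, for all $s<s'$ and $t<t'$,
\begin{equation}\label{eq:two}
g_{\mathsf A}(s')-g_{\mathsf A}(s)<2\Delta,\qquad\text{where }\Delta:=g_{\mathsf B}(t')-g_{\mathsf B}(t).
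\end{equation}
Choose $s_0<s_1<s<s'<s_2<s_3<s_4$ and $t<t_0<\dots<t_4<t'$. Put
\begin{gather*}
U_1:=\{(t_1,s_1),(t_4,s_0)\},\qquad U_2:=\{(t_1,s_2),(t_4,s_0)\},\\
V_1:=\{(t_0,s_4),(t_1,s_0)\},\qquad V_2:=\{(t_1,s_4),(t_2,s_2)\},\\
W:=\{(t_0,s_4),(t_2,s_2)\}.
\end{gather*}
Then $V_1\lo U_1\lo U_2\lo V_2$ and $V_1\lo W\lo V_2$. By \eqref{eq:dom},
\[
g_{\mathsf A}(s')-g_{\mathsf A}(s)<\big[h_{\mathsf M}(U_2)-h_{\mathsf M}(U_1)\big]+\big[h_{\mathsf A}(U_1)-h_{\mathsf A}(U_2)\big].
\]
The sets $U_1,U_2$ lie in $\mathsf B$ with a common $v$, so (a) gives $h_{\mathsf B}(U_1)\ge h_{\mathsf B}(U_2)$. Hence the first bracket is at most $S_{\mathsf B}(U_2)-S_{\mathsf B}(U_1)<\Delta$.

For $v=(t_3,s_3)$, the sets $U_1,U_2$ lie in $\mathsf A$ and the sets $V_1,V_2$ lie in $\mathsf B$. By (a), the second bracket is at most $h_{\mathsf B}(V_1)-h_{\mathsf B}(V_2)$. The sets $V_1,W$ lie in $\mathsf M$ with a common $v$, and so do $W,V_2$. Thus $h_{\mathsf M}(V_1)\le h_{\mathsf M}(V_2)$, and the second bracket is at most $S_{\mathsf B}(V_2)-S_{\mathsf B}(V_1)<\Delta$. This proves \eqref{eq:two}.

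By symmetry, \eqref{eq:two} also holds with $\mathsf A$ and $\mathsf B$ exchanged. So the increment $\Delta'$ of $g_{\mathsf A}$ over an interval is less than four times its increment over any interval. Split the first interval into four parts and add the four inequalities. We get $4\Delta'<4\Delta'$, which is impossible.
\end{proof}

\section{Lower bound for three criteria}\label{sec:three}

The test functions of an embedding may have values of very different sizes. The following lemma shows that small dimension nevertheless forces a definite inequality between two values of most of them.

\begin{lemma}\label{lem:key}
Consider an embedding of dimension $d\le q/9$ and a finite nonempty index set $\mathcal Q$. For each $v\in\mathcal Q$, let there be a test function $\psi_v$ and members of the family such that
\begin{gather*}
Y_v\lo O_v\lo X_v^-\lo X_v^+\lo Z_v,\qquad Y_v\lo B_v,\\
\psi_v(X_v^-)<0<\psi_v(X_v^+),\qquad \psi_v(B_v)>0.
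\end{gather*}
Suppose that $\mathcal Q$ has three partitions, with at most $2|\mathcal Q|/q$, $2|\mathcal Q|/q$ and $|\mathcal Q|/q^3$ classes, such that distinct $v,v'$ in the same class satisfy, respectively:
\begin{enumerate}[(P1)]
\item $O_v=O_{v'}$ and $\psi_v(Z_{v'})<0$;
\item $B_v=B_{v'}$ and $\psi_v(Y_{v'})>0$;
\item $O_v=O_{v'}$, $Z_v=Z_{v'}$, and either $X_v^+\lo X_{v'}^-$ or $X_{v'}^+\lo X_v^-$.
\end{enumerate}
Then $\psi_v(X_v^+)<\psi_v(B_v)$ for more than half of the indices $v$.
\end{lemma}

\begin{proof}
Define the positive numbers
\[
\beta_v:=\psi_v(B_v),\qquad\gamma_v:=-\psi_v(O_v),\qquad\theta_v:=\psi_v(Z_v)-\psi_v(O_v).
\]
Each of the three matrices below has rank at most $d$.

On a class of (P1), consider the matrix with entries $\psi_v(Z_{v'})-\psi_v(O_{v'})$. In row $v$, the diagonal entry is $\theta_v$ and the other entries lie in $[0,\gamma_v)$. If $d+1$ indices had $\theta_v>d\gamma_v$, their principal submatrix would be strictly diagonally dominant and hence nonsingular. So $\theta_v\le d\gamma_v$ with at most $d$ exceptions per class.

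On a class of (P2), consider the entries $\psi_v(B_{v'})-\psi_v(Y_{v'})$. In row $v$, the diagonal entry is at least $\beta_v+\gamma_v$ and the others lie in $[0,\beta_v)$. As before, $\gamma_v\le d\beta_v$ with at most $d$ exceptions per class.

On a class of (P3), consider the entries $\big(\psi_v(X_{v'}^+)-\psi_v(X_{v'}^-)\big)/\theta_v$. They are nonnegative, and each row has sum at most one. All eigenvalues therefore have modulus at most one, and at most $d$ of them are nonzero. Hence the trace is at most $d$. The diagonal entries exceed $\psi_v(X_v^+)/\theta_v$, so $\psi_v(X_v^+)<\theta_v/d^2$ with at most $d^3$ exceptions per class.

The exceptions form a fraction at most $4d/q+d^3/q^3<1/2$ of $\mathcal Q$. Every other $v$ satisfies $\psi_v(X_v^+)<\theta_v/d^2\le\gamma_v/d\le\beta_v$.
\end{proof}

We apply the lemma to two kinds of cones. For integers $x\ge0$ and $q\ge9$, write $\fl xj:=q^j\lfloor x/q^j\rfloor$. Digits are taken in base $q$.

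\begin{proposition}\label{prop:flat}
Let $K=\R^3_+$ and $q\ge9$. There is a family $\G$ of at most $8q^{10}$ subsets of $\{0,\dots,q^4\}^3$, each with at most three points, such that $\dim\G>q/9$.
\end{proposition}

\begin{proof}
Let $\mathcal Q:=\{v\in\mathbb Z^3_+\mid v_1<q^3,\ v_2<q^4,\ v_3<q^3\}$. For $v\in\mathcal Q$ and $0\le s\le q^4$, put
\begin{align*}
O_v&:=\{(v_1,0,\fl{v_3}2)\},\\
X_v(s)&:=\{(v_1,s,\fl{v_3}2),\ (v_1,0,\fl{v_3}1+q)\},\\
A_v&:=\{(0,v_2+1,0),\ (0,0,\fl{v_3}1+q)\},\\
B_v&:=\{(0,v_2+1,0),\ (\fl{v_1}1+q,0,0)\},\qquad Y_v:=B_v\cup O_v.
\end{align*}
Let $\G$ consist of the sets $\{v\}$, $T_v$, $A_v$, $B_v$, $Y_v$ and $X_v(s)$, together with their images under the exchange of the first and third coordinates. It contains the sets $O_v$. Each of the six types has at most $q^{10}$ members, and only the last two produce new images. Hence $|\G|\le8q^{10}$.

Suppose that $\dim\G\le q/9$, and take $\psi_v$ from Lemma \ref{lem:sign}. Set
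\[
X_v^-:=X_v(v_2),\qquad X_v^+:=X_v(v_2+1),\qquad Z_v:=X_v(\fl{v_2}3+q^3).
\]
The order relations of Lemma \ref{lem:key} hold. So do its sign conditions, because $X_v^-$ covers $v$, whereas $X_v^+$ and $B_v$ do not.

For (P1), let the digit of weight $q^3$ in $v_2$ and the digit of weight $q$ in $v_3$ vary with a fixed sum, and fix all other digits. There are $(2q-1)|\mathcal Q|/q^2$ classes, and $O_v$ is constant on each. For distinct $v,v'$ in a class, one of the two digits is larger in $v$. Thus $v_2\ge\fl{v_2'}3+q^3$ or $v_3\ge\fl{v_3'}1+q$. In both cases $Z_{v'}$ covers $v$.

For (P2), do the same with the digit of weight $1$ in $v_1$ and the digit of weight $q^2$ in $v_3$. Then $B_v$ is constant on each class. Distinct members satisfy $v_1'>v_1$ or $\fl{v_3'}2>v_3$, so $Y_{v'}$ does not cover $v$.

For (P3), fix $v_1$, $v_3$ and $\fl{v_2}3$. The chain $X_v(\cdot)$ is then the same throughout a class, and the condition holds.

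Since $A_v\lo X_v^+$, Lemma \ref{lem:key} gives $\psi_v(A_v)<\psi_v(B_v)$ for more than half of the $v$. Exchanging the first and third coordinates exchanges the roles of $A_v$ and $B_v$. The same functions $\psi_v$ therefore also satisfy $\psi_v(B_v)<\psi_v(A_v)$ for more than half of the $v$. This is a contradiction.
\end{proof}

We call $K$ \emph{strictly convex} if the sum of any two linearly independent vectors of $K$ lies in $\Int(K)$. The circular cone used in the experiments of \cite{RGP} is an example.

\begin{proposition}\label{prop:round}
Let $K\subset\R^3$ be a strictly convex ordering cone and $q\ge9$. There is a family $\G$ of at most $8q^6$ sets, each with at most three points, such that $\dim\G>q/9$.
\end{proposition}

\begin{proof}
Choose coordinates in which $e=(0,0,1)$ and the height $y_3$ is positive on $K\setminus\{0\}$. Let $a:=0$ and $b:=(1,0,0)$. At a large height, the sections of $a+K$ and $b+K$ are distinct translates of a planar convex body, and their interiors overlap. Their boundaries therefore meet. So we can choose $z_1,\dots,z_q$, at increasing positive heights, such that $z_i-a$ and $z_i-b$ lie on the boundary of $K$.

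These two vectors are distinct and have the same height, so they are linearly independent. For $i<j$, the vectors $z_i-a$ and $z_j-a$ are independent as well. Otherwise $z_j-b=(z_i-b)+c(z_i-a)$ with $c>0$, which would lie in $\Int(K)$.

Let $C_i:=\{w\in C\mid w^\top(z_i-a)=0\}$ and $C_i':=\{w\in C\mid w^\top(z_i-b)=0\}$. These sets are nonempty and compact, and they are disjoint by strict convexity. Choose positive multiples $\rho_i$ of $z_i-b$ and $\sigma_i$ of $z_i-a$ such that
\[
\min_{w\in C_i}w^\top\rho_i=\min_{w\in C_i'}w^\top\sigma_i=1.
\]
For integers $0\le s\le q^4$ and $0\le t\le q$, put
\[
z_i(s,t):=z_i+\eta(s\rho_i+t\sigma_i),\quad a_s:=a+\eta(s-\tfrac12)e,\quad b_t:=b+\eta(t-\tfrac12)e,
\]
and $a_{s,i}:=a_s-(z_i-a)$. For small $\eta>0$, the following hold.
\begin{enumerate}[(i)]
\item $a_s\preceq_Kz_i(s,0)$ and $b_t\preceq_Kz_i(0,t)$.
\item Neither $a_{s+1,i}$ nor $b_{t+1}$ is $\preceq_Kz_i(s,t)$.
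\item $a_{s,i}\preceq_Kz_j$ for $j\ne i$.
\end{enumerate}
For (i), write $z_i(s,0)-a_s=(z_i-a)+\eta y$ with $y:=s\rho_i-(s-\frac12)e$. We have $w^\top y\ge\frac12$ on $C_i$, so $w^\top y>0$ near $C_i$. On the rest of $C$, $w^\top(z_i-a)$ is bounded below by a positive number. This gives the first relation, and the second is symmetric. For (ii), a vector $w\in C_i$ with $w^\top\rho_i=1$ gives $w^\top(z_i(s,t)-a_{s+1,i})=-\eta/2$. The point $b_{t+1}$ is treated in the same way with $C_i'$. For (iii), note that $z_j-a_{s,i}$ tends to $(z_j-a)+(z_i-a)\in\Int(K)$ as $\eta\to0$.

Let $\mathcal Q$ be the set of triples $v=(i,s,t)$ with $i\in[q]$, $0\le s<q^4$ and $0\le t<q$. Let $\G$ consist of the singletons $\{z_i(s,t)\}$ and the sets
\begin{gather*}
O_v:=\{z_i\},\quad B_v:=\{a_{s+1},b_{t+1}\},\quad Y_v:=B_v\cup O_v,\quad W_v:=\{a_{s+1,i},b_{t+1}\},\\
X_v^-:=\{z_i(s,0),z_i(0,t+1)\},\qquad X_v^+:=\{z_i(s+1,0),z_i(0,t+1)\},\\
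Z_v:=\{z_i(\fl s3+q^3,0),z_i(0,t+1)\}.
\end{gather*}
Suppose that $\dim\G\le q/9$. By (ii), there is a test function with $\psi_v(\{z_i(s,t)\})<0<\psi_v(W_v)$. The set $X_v^-$ covers $z_i(s,t)$, and (i) gives $W_v\lo B_v\lo X_v^+$. So the sign conditions of Lemma \ref{lem:key} hold. Its order relations hold because $\rho_i,\sigma_i\in K$.

For (P1), fix $i$, $s\bmod q^3$ and $\lfloor s/q^3\rfloor+t$. As in the preceding proof, $Z_{v'}$ covers $z_i(s,t)$ for $v'\ne v$ in the class of $v$. For (P2), fix $s$ and $t$. Then (iii) gives $W_v\lo Y_{v'}$ for $v'\ne v$. For (P3), fix $i$, $t$ and $\fl s3$. Lemma \ref{lem:key} now gives $\psi_v(X_v^+)<\psi_v(B_v)$ for some $v$. This contradicts $B_v\lo X_v^+$.
\end{proof}

We can now prove the lower bound for all ordering cones.

\begin{theorem}\label{th:poly}
Let $m\ge3$, $p\ge3$ and $N\ge4$. For every ordering cone $K\subset\R^m$,
\[
\tfrac1{23}N^{1/10}\le\delta_{K,p}(N)\le\tfrac12N.
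\]
\end{theorem}

\begin{proof}
The upper bound is in Proposition \ref{prop:orth}. For the lower bound, we may pass to a subspace through $e$ and assume that $m=3$. Let $q:=\lfloor(N/8)^{1/10}\rfloor$. If $q<9$, then $N^{1/10}<23$ and there is nothing to prove. Otherwise $q/9\ge N^{1/10}/23$. If $K$ is strictly convex, Proposition \ref{prop:round} gives the result.

If $K$ is not strictly convex, some supporting plane meets $K$ in a two-dimensional cone. Take as a basis the two extreme directions of this cone together with $e$. Then
\[
\R^3_+\subseteq K\subseteq\{y\mid y_3\ge0\},\qquad K\cap\{y\mid y_3=0\}=\R^2_+\times\{0\}.
\]
Since $K$ is closed, for a fixed $y$ and small $\eta>0$ we have $(y_1,y_2,\eta y_3)\in K$ if and only if $y\in\R^3_+$. Choose $\eta$ so that this holds for all differences of points occurring in the family of Proposition \ref{prop:flat}. The image of that family under $y\mapsto(y_1,y_2,\eta y_3)$ has the same pre-order with respect to $K$. Its dimension therefore exceeds $q/9$.
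\end{proof}

\section{Infinite feasible sets and the upper set relation}\label{sec:cons}

The separation between two and three criteria persists for infinite feasible sets if a tolerance is allowed. Let $K=\R^m_+$, $e=(1,\dots,1)$ and $0<\varepsilon<1$. Let $d(\varepsilon)$ be the least dimension in which there are a map $\Phi$ and an ordering cone $\tK$ with
\begin{equation}\label{eq:eps}
U\lo V\ \Longrightarrow\ \Phi(U)\preceq_{\tK}\Phi(V)\ \Longrightarrow\ U\lo V+\varepsilon e
\end{equation}
for all $U,V\subset[0,1]^m$ with at most $p$ points. One such map serves every problem \eqref{SOP} with values in the unit cube.

\begin{corollary}\label{cor:eps}
If $m=2$, then $d(\varepsilon)\le4p\lceil\log_2(1+1/\varepsilon)\rceil+3$. If $m,p\ge3$, then $d(\varepsilon)\ge(\varepsilon^{-1/4}-1)/9$.
\end{corollary}

\begin{proof}
For $m=2$, round all coordinates down to multiples of $\varepsilon$ and apply Theorem \ref{th:log} to the rounded sets. Rounding preserves $\lo$, and the relation between the rounded sets implies $U\lo V+\varepsilon e$.

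For $m,p\ge3$, let $q:=\lceil\varepsilon^{-1/4}\rceil-1$. We may assume that $q\ge9$. Scale the family of Proposition \ref{prop:flat} by $q^{-4}$ and append zero coordinates. Since $\varepsilon<q^{-4}$, the two outer relations in \eqref{eq:eps} coincide on this family. Hence $\Phi$ embeds it, and $d(\varepsilon)>q/9$.
\end{proof}

\begin{remark}
The upper set relation of robust optimization is given by $U\preceq^uV\iff U\subseteq V-K$. It is equivalent to $-V\lo-U$, and the same is true of the strict relations. Thus $\Phi$ vectorizes $-F$ for the lower relation exactly when $-\Phi$ vectorizes $F$ for the upper relation. All the bounds on $\delta_{K,p}$ therefore hold for the upper relation as well.
\end{remark}

\section{Conclusion}\label{sec:end}

We have studied how far an arbitrary ordering cone can replace a set-valued objective of bounded cardinality. For two criteria, every problem with $N$ feasible points is a vector problem of dimension $O(p\log(pN))$ (Theorem \ref{th:log} and Corollary \ref{cor:log}), although the dual cone may need $\lfloor N/2\rfloor$ generators (Proposition \ref{prop:orth}). No fixed dimension suffices, even for two-point values (Theorem \ref{th:unb}). With at least three criteria and three selections, the worst-case dimension is polynomial in $N$ for every ordering cone (Theorem \ref{th:poly}).

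Three questions remain open. The first is the exact growth for two criteria and fixed $p$, where our lower bound gives no rate. The second is the best exponent in Theorem \ref{th:poly}. The third is whether the logarithmic bound for $p=2$ extends to cones that are not finitely generated, such as the circular cone.

\end{document}
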